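# Distribution-free Contextual Pricing Reduces to Pricing with a Known Linear Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distribution-free contextual pricing, a customer's valuation is a linear function of her features plus market noise, and the seller knows neither the linear parameter nor the noise distribution. Optimal regret rates have been found for a few classes of noise distributions, each by its own analysis of how the two unknowns interact. We determine this interaction for arbitrary classes. Suppose the features are diverse, the noise density is Lipschitz, and the class is closed under a finite-dimensional family of small perturbations. Then, up to logarithmic factors, the minimax regret equals the minimax regret with a *known* linear parameter plus $\sqrt T$. The upper bound is a black-box reduction that applies to any known-parameter policy. It rests on a symmetry of monopoly pricing that hides errors in the length of the parameter from every policy with low regret. As an application, we bound the regret for any such class by its metric entropy. We also show that feature diversity cannot be dropped: without it, hiding the parameter can raise the regret from $\tilde O(\sqrt T)$ to $\Omega(T^{3/5})$.

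## 1 Introduction

A seller who personalizes prices must learn from sales while making them. In the linear valuation model, a customer with features $x$ values the product at $x^\top\theta_0+z$, where the noise $z$ has distribution $F$. The seller posts a price and sees only whether it is accepted. The problem is called distribution-free when both $\theta_0$ and $F$ are unknown.

Luo, Sun and Liu (2021) proposed a modular policy for this problem, called DIP. One module estimates $\theta_0$ from past sales. The other treats the estimate as correct and learns $F$. Their regret bound is that of the second module plus a term of order $T\|\hat\theta-\theta_0\|$. They showed that such a term is unavoidable in their perturbed linear bandit model, and they left open how well $\theta_0$ can be estimated from the policy's own data. They also conjectured that $T^{2/3}$ is nearly optimal, on the ground that the two unknowns must be learned together.

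Later work found sharp rates for Lipschitz, Hölder and unimodal classes. Each result comes with its own algorithm and its own way of controlling the error in $\hat\theta$. The underlying question remains: for a general class of noise distributions, what does it cost not to know $\theta_0$?

We answer this question with a DIrection-And-Length (DIAL) policy, which turns any policy designed for known $\theta_0$ into one for unknown $\theta_0$. The direction of $\theta_0$ can be learned at the parametric rate while posting near-optimal prices. Its length cannot, but an accurate length turns out to be unnecessary. Multiply all valuations by $a$ and keep only a fraction $1/a$ of the customers. Demand has unit elasticity at an optimal price, so the sale probability there is unchanged to first order. A policy that is given a parameter of the wrong length therefore sees data that look as if they came from another valid market, and it keeps its guarantee.

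Write $\mathfrak R_T$ for the minimax regret over a class of markets, and $\mathfrak R^{\rm or}_T$ for the same quantity when an oracle reveals $\theta_0$. Under the assumptions of Section 2.1, our main theorem states that
$$\mathfrak R_T=\tilde\Theta\big(\mathfrak R_T^{\rm or}+\sqrt T\big).$$
The class need not be convex or defined by a norm, revenue may be multimodal, and the value of $\mathfrak R_T^{\rm or}$ need not be known in closed form. Every rate above $\sqrt T$ is thus determined by the one-dimensional problem of learning $F$.

We use the reduction to bound the regret by the metric entropy of the noise class. This gives $\tilde\Theta(\sqrt T)$ for parametric families and for arbitrary Gaussian and Cauchy mixtures, which include all the noise distributions in the experiments of Luo et al. (2021). Finally, we show that their concern is justified when features are degenerate. With four feature vectors, the two minimax regrets can differ by a power of $T$.

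### 1.1 Related Work

**Non-contextual dynamic pricing.** Kleinberg and Leighton (2003) established the basic rates for posted prices, and Wang, Chen and Simchi-Levi (2021) treated smooth multimodal revenue. Our $\sqrt T$ lower bound follows the uninformative-price argument of Broder and Rusmevichientong (2012); see also Javanmard and Nazerzadeh (2019). We show that uninformative prices arise in every class we consider, and we use the same phenomenon to prove the upper bound.

**Contextual dynamic pricing.** The rate $T^{2/3}$ is optimal for Lipschitz $F$ (Xu and Wang, 2022; Tullii et al., 2024) and for arbitrary bounded noise (Xu and Wang, 2026). Smoother $F$ was studied by Fan, Guo and Yu (2024). Wang and Chen (2025) obtained $T^{3/5}$ for twice differentiable $F$ and strongly unimodal revenue. Gong et al. (2026) found the minimax rate for Hölder classes without unimodality.

Three papers are closest to ours. Gong, You and Zhang (2024) allow a general estimator of the valuation function and pay linearly for its error. Fan et al. (2026) feed a pilot estimate of the index to a policy that exploits unimodality. Chai et al. (2026) use feature diversity to reuse exploitation data. These works fix the class of $F$ and the method that learns it, whereas both are arbitrary here. Our results do not cover the rougher distributions or adversarial features allowed in some of the papers above.

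**Bandit algorithms and estimation.** We use regret balancing with elimination (Pacchiano et al., 2020), online-to-batch conversion (Cesa-Bianchi, Conconi and Gentile, 2004), and inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Our estimator of $\theta_0$ is a pairwise-difference estimator in the tradition of Han (1987) and Honoré and Powell (2005).

### 1.2 Notation and Paper Organization

The norm $\|\cdot\|$ is Euclidean, and $e_1,\dots,e_d$ is the standard basis. Unnumbered constants $c,C>0$ may change between lines. They depend only on the parameters $d,L,W,p_{\max},c_0,\lambda,\eta$ of Section 2.1, and never on $T$ or otherwise on the class. The symbols $\tilde O$ and $\tilde\Theta$ hide such constants and powers of $\log T$. We take $T\ge3$.

Section 2 gives the model and the policy. Section 3 states the results and derives the main theorem from five propositions. Section 4 concludes. All remaining proofs are in the Appendix.

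## 2 Methodology

### 2.1 Problem Setting

Features $x_t$ are i.i.d. from a distribution $P$ whose support $\mathcal X$ lies in the unit ball of $\mathbb R^d$. A *market* is a pair $M=(\theta,S)$, where the demand curve $S=1-F:\mathbb R\to[0,1]$ is nonincreasing. We allow $S(-\infty)<1$, meaning that some visitors never buy. At price $p_t$, the sale indicator $y_t$ is Bernoulli with mean $S(p_t-x_t^\top\theta)$. Define the revenue, optimal revenue and gap by
$$r_M(x,p)=pS(p-x^\top\theta),\qquad V_M(x)=\sup_{p\ge0}r_M(x,p),\qquad g_M(x,p)=V_M(x)-r_M(x,p).$$
The regret of a policy is $\mathbb E\sum_{t\le T}g_M(x_t,p_t)$. Fix a nonempty class $\mathcal M$ of markets.

**Assumption 1.** For each $M=(\theta,S)\in\mathcal M$, we have $c_0\le\|\theta\|\le W$, where $W\ge1$. The density $f=-S'$ is bounded by $L$ and is $L$-Lipschitz. For each $x\in\mathcal X$, some price in $[0,p_{\max}]$ is optimal, $V_M(x)\ge c_0$, and $S(-x^\top\theta)\le1-c_0$.

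The smoothness required here is essentially the sufficient condition in Proposition 1 of Luo et al. (2021). The noise need not be bounded or have a mean. The last inequality can be enforced by ignoring each sale with probability $1/2$, which replaces $S$ by $S/2$. All policies post prices in $[0,\bar p]$, where $\bar p=p_{\max}+2W$.

**Assumption 2.** We have $\operatorname{Cov}(x)\succeq\lambda I$. Moreover, if a unit vector $u$ is within $\eta\le1$ of $\theta/\|\theta\|$ for some $(\theta,S)\in\mathcal M$, then
$$\mathbb E\operatorname{Var}(x^\top v\mid x^\top u)\ge\lambda\|v\|^2\qquad\text{for all }v\perp u.\tag{1}$$

Condition (1) is a uniform version of the usual rank condition for single-index models. Assumption 2 holds whenever $P$ has a component whose density is bounded below on some ball.

For $a>0$, put $S_a(z)=a^{-1}S(z/a)$. Note that $(S_a)_b=S_{ab}$. For $a\ge1$, the *dilation* $(a\theta,S_a)$ multiplies every valuation by $a$ and keeps a fraction $1/a$ of the customers. Define the *cell*
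$$\mathcal C(\theta,S)=\{(a\theta',S_a):\ \|\theta'-\theta\|\le\eta,\ 1\le a\le1+\eta\}.$$

**Assumption 3.** The class $\mathcal M$ is a union of cells.

Any class can be enlarged to a union of cells, which adds one parameter to its family of demand curves. Dilation preserves derivative bounds and log-concavity of $S$, and it only stretches each revenue curve along the price axis. Some condition of this kind is needed, since otherwise the digits of $\theta$ could encode $S$.

An *oracle policy* $\mathcal A(\cdot)$ receives $\theta$ before the first round and depends on it measurably. Let $\mathfrak R_T^{\rm or}(\mathcal M)$ and $\mathfrak R_T(\mathcal M)$ be the minimax regrets over $\mathcal M$ of oracle policies and ordinary policies. Both kinds may depend on $\mathcal M$, $P$ and $T$.

### 2.2 DIAL Algorithm

DIAL takes an oracle policy $\mathcal A$ and a bound $R$ on its regret. It retains the episodic structure of DIP. Inner Algorithm A improves the estimate of $\theta_0$, and Inner Algorithm B learns prices. The constants $\kappa,c_1,c_2,C_1,C_2,C_3$ below are fixed in Section 3.2.

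#### 2.2.1 Outer Algorithm

Put $B=R+\sqrt{T\log T}$ and $\delta=c_1B^{-1/2}$. For a pair of customers, primes refer to the second one, and $D=x'-x$.

> **Algorithm 1 (Outer Algorithm).** Stop when $T$ customers have been served.
>
> 1. *Warm-up.* Set $\vartheta=0$ and repeat the following $\lceil C_1\log T\rceil$ times.
>    - Serve $\lceil C_1\delta^{-2}\log T\rceil$ pairs of consecutive customers. Offer the first a uniform price $p\in[0,p_{\max}]$ and the second $p+\max(D^\top\vartheta,0)$.
>    - Let $\hat h$ be the average of $1\{D^\top\vartheta\ge0\}(y'-y)D$. Replace $\vartheta$ by the projection of $\vartheta+\hat h/(4L)$ onto the ball of radius $W$.
> 2. Set $\ell=\|\vartheta\|$ and $u_0=\vartheta/\ell$.
> 3. For $k=0,1,\dots$, put $\varepsilon_k=(1-\kappa)^k\delta$. Run Inner Algorithm B on $(\ell,u_k,\varepsilon_k)$ to get $\pi_k$. Then run Inner Algorithm A on $(\pi_k,u_k,\varepsilon_k)$ to get $u_{k+1}$.

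A zero vector is normalized to $e_1$. The length $\ell$ is never updated after the warm-up.

#### 2.2.2 Inner Algorithm A

A *pricing rule* $\pi$ maps features to distributions over prices. Given a good rule, we quote one price to two customers with nearly equal estimated indices. If exactly one of them buys, we turn the direction toward the buyer.

> **Algorithm 2 (Inner Algorithm A).** Input: $(\pi,u,\varepsilon)$.
>
> 1. Serve $N=\lceil C_2\varepsilon^{-2}\log T\rceil$ customers. Place them in bins of width $\kappa\varepsilon$ according to $x^\top u$. Within each bin, form disjoint pairs in order of arrival.
> 2. Offer the first customer of a pair a price drawn from $\pi(\cdot\mid x)$. Offer the second the same price.
> 3. Let $\hat h=\frac2N\sum(y'-y)D$, summed over completed pairs. Return the unit vector along $u+\hat h/(4LW)$.

#### 2.2.3 Inner Algorithm B

The true market may lie on the boundary of its cell, so we try several nudges of the estimate. A run of $\mathcal A$ may also be unlucky, so we run several copies and stop those that fall behind.

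> **Algorithm 3 (Inner Algorithm B).** Input: $(\ell,u,\varepsilon)$.
>
> 1. Put $n=\min(T,\lfloor c_2\varepsilon^{-2}\rfloor)$. Start $\lceil3\log T\rceil$ fresh copies of $\mathcal A(\vartheta)$ for each of the $4d$ candidates
> $$\vartheta=(1\pm3\delta)\,\ell\,\big(u\pm2\sqrt d\,\varepsilon e_i\big),\qquad i\le d.$$
> 2. Repeat $n$ times: let each active copy serve one customer, then stop every copy whose total revenue is more than $C_3B$ below that of the best active copy.
> 3. Pick a surviving copy. Return the uniform mixture of the $n$ pricing rules it used.

#### 2.2.4 Dilation Symmetry

For two markets with sale probabilities $s$ and $\tilde s$ at $(x,p)$, the squared Hellinger distance is
$$H^2(x,p)=\tfrac12\big(\sqrt s-\sqrt{\tilde s}\big)^2+\tfrac12\big(\sqrt{1-s}-\sqrt{1-\tilde s}\big)^2.$$
Everything follows from the identity
$$\frac{d}{dt}\,\Big[\,t\,S(tp-x^\top\theta)\Big]=\partial_pr_M(x,tp).\tag{2}$$
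The bracket is the sale probability after dilation by $1/t$. The right side is marginal revenue, which is small at every price with a small gap.

**Lemma 1.** *Let $M=(\theta,S)$ and $\tilde M=(b(\theta+\xi),S_b)$ satisfy Assumption 1, with $|b-1|\le\delta\le1/2$ and $\|\xi\|\le\varepsilon$. For all $x\in\mathcal X$ and $p\in[0,\bar p]$,*
$$g_M\le2g_{\tilde M}+C(\delta^2+\varepsilon),\qquad H^2\le C\big(\delta^2g_M+\delta^4+\varepsilon^2\big).$$

Up to the higher-order term $\delta^4$, a policy gains information about an error in length only by incurring regret.

**Example 1.** Let $S(z)=e^{-z}/2$ on the relevant range, so that the optimal price is $1$. Replacing $\theta$ by $a\theta$ multiplies the sale probability at this price by $e^{(a-1)x^\top\theta}$. If we also replace $S$ by $S_a$, the factor becomes $e^{1-1/a}/a=1-\frac12(a-1)^2+\cdots$, simultaneously for every $x$.

## 3 Theory

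We first state the main result.

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(i) If an oracle policy has regret at most $R$ on every market in $\mathcal M$, then DIAL has regret at most $C(R+\sqrt{T\log T})\log^2T$ on every market in $\mathcal M$.*

*(ii) For $T\ge C$,*
$$c\big(\mathfrak R_T^{\rm or}(\mathcal M)+\sqrt T\big)\le\mathfrak R_T(\mathcal M)\le C\big(\mathfrak R_T^{\rm or}(\mathcal M)+\sqrt T\big)\log^{5/2}T.$$

**Remark 1.** When $R=T^{3/5}$, the parameters that DIAL gives to $\mathcal A$ have error of order $T^{-3/10}$ throughout. A bound that is linear in this error would give $T^{7/10}$. The linear lower bound of Luo et al. (2021) does not apply, because it allows adversarial perturbations.

**Remark 2.** Luo et al. (2021, Remark 2) expected the unknown $\theta_0$ to complicate lower bounds. By part (ii), under our assumptions any lower bound of polynomial order above $\sqrt T$ already holds, up to logarithms, when $\theta_0$ is revealed.

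The theorem lets us obtain new upper bounds by working with $\theta_0$ known. Let $\mathcal N(\tau)$ be the least number of demand curves from $\mathcal M$ needed to approximate all of them within $\tau$, uniformly on $[-W,\bar p+W]$.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $x^\top\theta$ have a density bounded by $L$ for every market in $\mathcal M$. Then*
$$\mathfrak R_T(\mathcal M)=\tilde O\Big(\inf_{\tau>0}\Big\{T\tau+\sqrt{T(1+\log\mathcal N(\tau))}\Big\}\Big).$$

Adding dilations contributes only $O(\log(1/\tau))$ to the entropy. Classical entropy bounds (Kolmogorov and Tikhomirov, 1959; Birman and Solomjak, 1967) then give the following rates. Scale parameters are bounded below in each mixture.

| Noise family | Order of $\log\mathcal N(\tau)$, at most | Regret |
|---|---|---|
| $S$ Lipschitz in $k$ bounded parameters | $k\log(k/\tau)$ | $\tilde O(\sqrt{kT})$ |
| Arbitrary Gaussian or Cauchy mixtures | $\log^2(1/\tau)$ | $\tilde\Theta(\sqrt T)$ |
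| $S''$ of bounded variation, such as arbitrary Laplace mixtures | $\tau^{-1/3}$ | $\tilde O(T^{4/7})$ |
| Hölder of order $\beta\ge2$ | $\tau^{-1/\beta}$ | $\tilde O(T^{(\beta+1)/(2\beta+1)})$ |

The last row recovers the rate of Gong et al. (2026). Laplace mixtures have Hölder order only $2$, so that rate gives $T^{3/5}$ for them. Theorem 2 improves this to $T^{4/7}$, and to the optimal $\sqrt T$ for a fixed number of components.

Our last theorem shows that the two unknowns can be entangled when the index determines the features.

**Theorem 3.** *Let $P$ be uniform on $\{0,e_1,e_2,e_3\}\subset\mathbb R^3$. For every large $T$, there is a class $\mathcal M$ that satisfies Assumptions 1–3 except for (1), with parameters independent of $T$, such that*
$$\mathfrak R_T^{\rm or}(\mathcal M)=\tilde O(\sqrt T)\qquad\text{and}\qquad\mathfrak R_T(\mathcal M)\ge cT^{3/5}.$$

### 3.1 Regret Bounds under Dilation

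Lemma 1 gives both an upper and a lower bound. First, a guarantee in the dilated market transfers to the true one.

**Proposition 1.** *Let $M,\tilde M$ be as in Lemma 1. Suppose a policy has regret at most $R$ in $\tilde M$. If $n\le T$ and*
$$\delta^2(R+\sqrt T)+n\varepsilon^2\le c,$$
*then in $M$ it satisfies $\sum_{t\le n}g_M(x_t,p_t)\le20R+\sqrt T$ with probability at least $7/10$.*

Second, dilation does move the optimal price, so being unable to detect it has a cost.

**Proposition 2.** *Under Assumptions 1–3, $\mathfrak R_T(\mathcal M)\ge c\sqrt T$ for $T\ge C$.*

### 3.2 Proof of Theorem 1

We may assume $R\le p_{\max}T$. Let $\theta_0$ be the true parameter, $u^*=\theta_0/\|\theta_0\|$, and $g$ the true gap. For a pricing rule $\pi$, let $\bar g(\pi)$ be its expected gap on a fresh customer. For the analysis, we let the subroutine that is running at time $T$ finish. This can only increase the regret.

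**Proposition 3 (Warm-up).** *If $C_1$ is large enough given $c_1$, then with probability at least $1-CT^{-2}$ we have $|\ell/\|\theta_0\|-1|\le\delta$ and $\|u_0-u^*\|\le\delta$.*

**Proposition 4 (Inner Algorithm A).** *There are constants $\kappa,C_2,c_*$ with the following property. If $\|u-u^*\|\le\varepsilon\le c_*$ and $\bar g(\pi)\le c_*$, then with probability at least $1-CT^{-2}$ the output is within $(1-\kappa)\varepsilon$ of $u^*$. The expected total gap is at most $N(2\bar g(\pi)+C\varepsilon)$.*

**Proposition 5 (Inner Algorithm B).** *There are constants $C_3,C_*$ such that the following holds for all small enough $c_1,c_2$ with $n\ge1$. If $|\ell/\|\theta_0\|-1|\le\delta$ and $\|u-u^*\|\le\varepsilon\le\delta$, then with probability at least $1-CT^{-2}$ the total gap is at most $CB\log T$, and the output satisfies $\bar g(\pi)\le C_*B/n$.*

Fix $\kappa,C_2,C_3,c_2$ as in these propositions. Choose $c_1$ small enough that also $\delta\le c_*$ and $\lfloor c_2\delta^{-2}\rfloor\ge C_*B/c_*$. Then choose $C_1$.

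**Warm-up regret.** The warm-up lasts at most $CB\log^2T$ rounds, each with gap at most $p_{\max}$.

**Single-episode regret.** Suppose $\ell$ is accurate and $\|u_k-u^*\|\le\varepsilon_k$. Inner Algorithm B costs $CB\log T$. If $n=T$, the horizon ends during it. Otherwise $\varepsilon_k^{-2}\le Cn\le CT$ and $\bar g(\pi_k)\le C_*B/n\le c_*$. Proposition 4 then gives $\|u_{k+1}-u^*\|\le\varepsilon_{k+1}$, at an expected cost of at most
$$C\varepsilon_k^{-2}\log T\,(B/n+\varepsilon_k)\le CB\log T.$$

**Combination.** There are at most $C\log T$ episodes. The probability that any step fails is at most $CT^{-2}\log T$, so failures add at most $C$ to the regret. This proves (i), and hence the upper bound in (ii). The lower bound follows from Proposition 2 and $\mathfrak R_T\ge\mathfrak R_T^{\rm or}$. ∎

## 4 Conclusion

With diverse features and a Lipschitz noise density, not knowing the linear parameter adds $\sqrt T$ to the minimax regret, up to logarithmic factors, for every class that is a union of cells. A policy for a new noise class can therefore be designed and analyzed with $\theta_0$ known.

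Several questions remain. DIAL needs the bound $R$ as an input, so it does not transfer guarantees that adapt to the instance. We have not optimized its constants or their dependence on $d$, and we have not tested it numerically. Lemma 1 uses the Lipschitz density, and we do not know whether a comparable reduction exists for rougher noise. For degenerate features, Theorem 3 shows that a stronger closure condition is needed.

# Appendix

## A Technical Proofs of Lemmas, Propositions and Theorems

We write $q=x^\top\theta$ and omit the market from the notation when it is clear.

**Lemma S1.** *Let Assumption 1 hold and let $x\in\mathcal X$.*

*(i) On $[0,2\bar p]$ we have $(\partial_pr)^2\le Cg$, and $\sqrt{g(x,\cdot)}$ is $C$-Lipschitz. Also, $\sqrt S$ is $C$-Lipschitz on $\mathbb R$.*

*(ii) There are constants $g_0,f_0>0$ such that $f(p-q)\ge f_0$ whenever $p\in[0,\bar p]$ and $g(x,p)\le g_0$.*

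*Proof.* We use Glaeser's inequality in the following form. Suppose $\phi\ge0$ on $[p-1,p+1]$, and $\phi'$ is $K$-Lipschitz and bounded by $K$ there. Evaluating $\phi$ at $p-\phi'(p)/K$ gives
$$\phi'(p)^2\le2K\phi(p).\tag{3}$$
Both $S$ and $g(x,\cdot)$ are nonnegative on all of $\mathbb R$, so (i) follows.

For (ii), if $g\le c_0/2$ then $S(p-q)\ge c_0/(2\bar p)$. If $g$ is small enough, (i) also gives $|\partial_pr|\le c_0/(4\bar p)$. Since $pf(p-q)=S(p-q)-\partial_pr$, we may take $f_0=c_0/(4\bar p^2)$. ∎

**Proof of Lemma 1.** The sale probabilities are $s=S(p-q)$ and $\tilde s=b^{-1}S(p/b-q-x^\top\xi)$. Hence
$$|r_{\tilde M}(x,bp')-r_M(x,p')|\le Lp'\varepsilon\qquad(p'\ge0).$$
Applying this at an optimal price of $M$ and at $p'=p/b$ gives $g_M(x,p/b)\le g_{\tilde M}(x,p)+C\varepsilon$. By Lemma S1, $g_M(x,p)\le2g_M(x,p/b)+C\delta^2$. This proves the first inequality.

For $t$ between $1$ and $1/b$, Lemma S1 gives $|\partial_pr_M(x,tp)|\le C(\sqrt{g_M(x,p)}+\delta)$. Integrating (2), we obtain
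$$|\tilde s-s|\le C\big(\delta\sqrt{g_M}+\delta^2+\varepsilon\big).$$
The second term of $H^2$ is at most $(s-\tilde s)^2/(1-s)\le(s-\tilde s)^2/c_0$. The first is at most $(s-\tilde s)^2/s$, which suffices if $s\ge c_0/(2\bar p)$. Otherwise $g_M\ge c_0/2$. In that case the Lipschitz property of $\sqrt S$ bounds the first term by $C(\delta^2+\varepsilon^2)\le C(\delta^2g_M+\varepsilon^2)$. ∎

**Lemma S2.** *Let $\mathbb P_0,\mathbb P_1$ be the laws of $n$ rounds of one policy in two markets. If $\sum_{t\le n}H^2(x_t,p_t)\le1/50$ on an event $E$, then $|\mathbb P_0(E)-\mathbb P_1(E)|\le1/5$.*

*Proof.* Let $\mathbb Q$ draw $y_t$ from market 1 while $\sum_{s\le t}H^2(x_s,p_s)\le1/50$, and from market 0 afterwards. Then $\mathbb Q(E)=\mathbb P_1(E)$. The conditional squared Hellinger distances $h_t^2$ between $\mathbb Q$ and $\mathbb P_0$ sum to at most $1/50$ on every path.

Consider the process that draws each $y_t$ in proportion to the geometric mean of its two conditional laws. The Hellinger affinity of $\mathbb Q$ and $\mathbb P_0$ is the mean of $\prod_t(1-h_t^2)$ under this process, so it is at least $49/50$. Their total variation distance is therefore at most $\sqrt{2/50}=1/5$. ∎

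**Proof of Proposition 1.** Let $E=\{\sum_{t\le n}g_{\tilde M}(x_t,p_t)\le10R\}$. By Markov's inequality, $E$ has probability at least $9/10$ in $\tilde M$. The hypothesis gives $n\delta^2\le c\sqrt T$, $n\delta^4\le c^2$ and $n\varepsilon\le\sqrt{cT}$. For small $c$, Lemma 1 shows that on $E$,
$$\sum_{t\le n}g_M\le20R+\sqrt T,\qquad\sum_{t\le n}H^2\le C\big(\delta^2(20R+\sqrt T)+n\delta^4+n\varepsilon^2\big)\le\tfrac1{50}.$$
By Lemma S2, $E$ has probability at least $7/10$ in $M$. ∎

**Proof of Proposition 2.** Fix a cell $\mathcal C(\theta,S)\subseteq\mathcal M$. The function $V(q)=\sup_z(q+z)S(z)$ is finite and convex, with slopes in $[0,1]$. Hence for $h>0$, the second difference
$$\Delta_h(q)=V(q+h)+V(q-h)-2V(q)$$
is nonnegative and has integral at most $h^2$.

Write $x^{(1)}=x^\top e_1$. Averaging over $\theta'=\theta+te_1$ with $t\in[0,\eta]$, we find $\theta'$ such that
$$\mathbb E\big[|x^{(1)}|\,\Delta_h(x^\top\theta')\big]\le h^2/\eta.$$
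Since $\mathbb E(x^{(1)})^2\ge\lambda$, we have $|x^{(1)}|\ge\sqrt{\lambda/2}$ with probability at least $\lambda/2$. By Markov's inequality, there is a constant $C'\ge1$ such that $\Delta_h(x^\top\theta')\le C'h^2$ with probability at least $\lambda/4$. Call such $x$ good.

Let $\delta=c'T^{-1/4}$ for a small constant $c'$, and put $a=1+\delta$ and $h=c_0\delta/(2\bar pC')$. Both $M_0=(\theta',S)$ and $M_1=(a\theta',S_a)$ lie in $\mathcal M$, and $g_{M_1}(x,p)=g_{M_0}(x,p/a)$.

Fix a good $x$ and a price $p$. Put $q=x^\top\theta'$, $s=S(p-q)$, $s'=S(p/a-q)\ge s$, and $\gamma=g_{M_0}(x,p)+g_{M_1}(x,p)$. We have $V(q+h)\ge(p/a+h)s'$ and $V(q-h)\ge(p-h)s$. Adding these gives
$$h(s'-s)\le C'h^2+\gamma.$$
On the other hand,
$$\bar p(s'-s)\ge ps'-ps\ge a(V(q)-\gamma)-V(q)\ge c_0\delta-2\gamma.$$
By the choice of $h$, the two inequalities give $\gamma\ge c''\delta^2$, where $c''\le1$ does not depend on $c'$.

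Put $Z=c''\lambda\delta^2T/16$ and $E_i=\{\sum_tg_{M_i}(x_t,p_t)<Z\}$. Suppose a policy has regret at most $Z/10$ in both markets. Then $\mathbb P_i(E_i)\ge0.9$. On $E_0$, Lemma 1 gives $\sum_tH^2\le C\delta^4T\le1/50$ if $c'$ is small. Thus $\mathbb P_1(E_0\cap E_1)\ge0.6$ by Lemma S2.

On $E_0\cap E_1$, fewer than $\lambda T/8$ customers are good. For $T\ge C$ this contradicts Chebyshev's inequality. Hence $\mathfrak R_T\ge Z/10\ge c\sqrt T$. ∎

**Proof of Proposition 3.** Fix $\|\vartheta\|\le W$ and a pair with $D^\top\vartheta\ge0$. With $q=x^\top\theta_0$, put
$$\Phi(t)=\frac1{p_{\max}}\int_0^{p_{\max}}S(p-q-t)\,dp.$$
Then $\mathbb E[y'-y\mid x,x']=\Phi(t)-\Phi(0)$, where $t=D^\top(\theta_0-\vartheta)$ and $|t|\le4W$.

The derivative $\Phi'$ lies in $[0,L]$ and is $L$-Lipschitz. Also $\Phi'(0)\ge c$, because $f$ is Lipschitz and is at least $f_0$ at an optimal price. Therefore $\Phi(t)-\Phi(0)=\bar f\,t$ for some $\bar f\in[c,L]$. It follows that
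$$\mathbb E\hat h=A(\theta_0-\vartheta),\qquad A=\mathbb E\big[1\{D^\top\vartheta\ge0\}\,\bar f\,DD^\top\big].$$
Since $D$ is symmetric with covariance $2\operatorname{Cov}(x)$, we have $cI\preceq A\preceq4LI$. Projection does not increase the distance to $\theta_0$, so the next iterate $\vartheta^+$ satisfies
$$\|\vartheta^+-\theta_0\|\le(1-c)\|\vartheta-\theta_0\|+\|\hat h-\mathbb E\hat h\|/(4L).$$

By Hoeffding's inequality, with probability at least $1-CT^{-2}$ the last term is at most $C\delta/\sqrt{C_1}$ in every repetition. Since $\log(1/\delta)\le C\log T$, a large $C_1$ gives a final error of at most $c_0\delta/2$. Both claims follow from $\|\theta_0\|\ge c_0$. ∎

**Proof of Proposition 4.** Draw $x\sim P$ and $p\sim\pi(\cdot\mid x)$. Draw $x'$ from $P$ conditioned on the bin of $x$, independently given that bin. Then $|D^\top u|\le\kappa\varepsilon$ and $|D^\top\theta_0|\le3W\varepsilon$.

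*The mean update.* By the mean value theorem,
$$h:=\mathbb E[(y'-y)D]=A\theta_0,\qquad A=\mathbb E[\bar fDD^\top],$$
where $\bar f\in[0,L]$ is within $3LW\varepsilon$ of $f(p-x^\top\theta_0)$. If $c_*$ is small, Lemma S1(ii) and Markov's inequality give $\bar f\ge f_0/2$ outside an event of probability $\lambda/4$.

The bin is a function of $x^\top u$. So (1) gives $\mathbb E(D^\top v)^2\ge2\lambda\|v\|^2$ for $v\perp u$. Since $\|D\|\le2$,
$$v^\top Av\ge\tfrac12f_0\lambda\|v\|^2\quad(v\perp u),\qquad0\preceq A\preceq4LI,\qquad\|Au\|\le2L\kappa\varepsilon.$$
Put $G=\|\theta_0\|A/(4LW)$, and define $\kappa$ by $8\kappa=\min\{1,\,c_0f_0\lambda/(8LW)\}$. Then $0\preceq G\preceq I$ and $\|Gu\|\le\kappa\varepsilon/2$. For $v\perp u$,
$$\|(I-G)v\|^2\le\|v\|^2-v^\top Gv\le(1-8\kappa)\|v\|^2.$$
Write $u-u^*=v+\frac12\|u-u^*\|^2u$ with $v\perp u$. Taking $c_*\le\kappa$, we get
$$\Big\|u+\frac h{4LW}-u^*\Big\|=\|(I-G)(u-u^*)+Gu\|\le(1-4\kappa)\varepsilon+\frac{\varepsilon^2}2+\frac{\kappa\varepsilon}2\le(1-3\kappa)\varepsilon.$$

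*Sampling error.* Let $h_j$ be the mean of $(y'-y)D$ in bin $j$, and let $j(t)$ be the bin of customer $t$. Given all bin labels, the pairs are independent. Each bin has at most one unpaired customer, and there are at most $C/\varepsilon$ bins. So the conditional mean of $\hat h$ is within $C/(\varepsilon N)$ of $N^{-1}\sum_th_{j(t)}$, which is an i.i.d. average with mean $h$.

Two applications of Hoeffding's inequality show that, with probability at least $1-CT^{-2}$,
$$\|\hat h-h\|\le C\sqrt{\log T/N}+C/(\varepsilon N)\le4LW\kappa\varepsilon$$
when $C_2$ is large. Thus $w=u+\hat h/(4LW)$ is within $(1-2\kappa)\varepsilon$ of $u^*$.

*Normalization.* We have
$$\|w-u^*\|^2=(\|w\|-1)^2+\|w\|\,\big\|w/\|w\|-u^*\big\|^2.$$
Normalizing therefore multiplies the error by at most $(1-\varepsilon)^{-1/2}\le1+\kappa$. The result is at most $(1-\kappa)\varepsilon$.

*Regret.* Imagine drawing a price from $\pi$ for every customer. This shows that the first members of pairs, completed or not, have expected total gap at most $N\bar g(\pi)$. The gap of a second member exceeds that of the first by at most $2L\bar p|D^\top\theta_0|\le C\varepsilon$. ∎

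**Proof of Proposition 5.** *One candidate lies in the class.* Write the true market as $(a\theta',S_a)\in\mathcal C(\theta,S)\subseteq\mathcal M$. Each candidate has the form $\vartheta=b(\theta_0+\|\theta_0\|\zeta)$, where
$$b=(1\pm3\delta)\ell/\|\theta_0\|,\qquad\zeta=u-u^*\pm2\sqrt d\,\varepsilon e_i,\qquad\|\zeta\|\le3\sqrt d\,\varepsilon.$$
The first sign gives either $b\in[1,1+5\delta]$ or $b\in[1-4\delta,1]$. If $\delta\le\eta/20$, one of these choices has $ab\in[1,1+\eta]$.

Let $v=\theta'-\theta$. Choose $i$ and the second sign so that $\pm v_i\le-\|v\|/\sqrt d$. Then $v^\top\zeta\le-\varepsilon\|v\|$. With $t=\|\theta'\|\varepsilon$,
$$\big\|v+\|\theta'\|\zeta\big\|^2\le\|v\|^2-2t\|v\|+9dt^2.$$
For small $c_1$ we have $t\le2\eta/(9d)$. The right side is convex in $\|v\|\in[0,\eta]$ and is at most $\eta^2$ at both endpoints. Hence $\vartheta/(ab)=\theta'+\|\theta'\|\zeta$ is within $\eta$ of $\theta$, and $\tilde M=(\vartheta,S_{ab})\in\mathcal M$.

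*One copy does well.* The policy $\mathcal A(\vartheta)$ has regret at most $R$ in $\tilde M$. For small $c_1,c_2$, Proposition 1 applies with errors $5\delta$ and $3W\sqrt d\,\varepsilon$.

A customer is assigned to a copy before her features are seen. We may therefore give each copy its own independent stream of $n$ customers and imagine that it serves all of them. With probability at least $1-0.3^{3\log T}\ge1-T^{-3}$, some copy has total gap at most $20B$.

*No copy does much worse.* Let $\bar V=\mathbb EV(x)$. For a given copy, let $Y_t$ be its revenue after $t$ customers, $G_t$ its total gap, and $\bar G_t$ the sum of $\bar g$ over its first $t$ rules. Both $Y_t+G_t-t\bar V$ and $Y_t+\bar G_t-t\bar V$ are martingales with bounded increments. By Azuma's inequality, with probability at least $1-CT^{-2}$ they are at most $C'B$ in absolute value for all copies and all $t\le n$.

Every copy then has $Y_t\le t\bar V+C'B$, and the good copy has $Y_t\ge t\bar V-(20+C')B$. With $C_3=20+2C'$, the good copy is never stopped. So every copy that remains active after step $t$ has $G_t,\bar G_t\le2C_3B$.

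Consequently each of the $O(\log T)$ copies incurs a total gap of at most $2C_3B+p_{\max}$. The output satisfies $\bar g(\pi)=\bar G_n/n\le2C_3B/n$. ∎

**Proof of Theorem 2.** By Theorem 1, we may assume that $\theta$ is known. We may also assume $\tau\le c_0/(2p_{\max})$, since otherwise the bound is trivial.

*Prediction.* An optimal price is at least $c_0$, so the true curve has $S(c_0-q)\ge c_0/p_{\max}$ on $\mathcal X$. Take a $\tau$-net and keep the curves with $S(c_0-q)\ge c_0/(2p_{\max})$ on $\mathcal X$. The curve closest to the truth is kept.

Let $\hat S_t$ be their exponentially weighted average for the square loss, with learning rate $1/2$. Its cumulative loss exceeds that of any kept curve by at most $2\log\mathcal N(\tau)$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Hence
$$\mathbb E\sum_t\big(\hat S_t-S\big)^2(p_t-q_t)\le T\tau^2+2\log\mathcal N(\tau).\tag{4}$$

*Prices.* Fix $\gamma\ge2$ and a round. Let $\hat r(p)=p\hat S(p-q)$, let $\hat p$ maximize it on $[0,\bar p]$, and put
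$$\hat g=\hat r(\hat p)-\hat r,\qquad w=\sqrt{\hat g+1/\gamma}.$$
By (3), $|\hat r'|\le Cw$ on $[0,p_{\max}]$, so $w$ is $C$-Lipschitz there.

Form the grid $a_1=0$, $a_{i+1}=a_i+c'w(a_i)$, and keep its $K$ points in $[0,p_{\max}]$. Then
$$K\le1+C\int_0^{p_{\max}}\frac{dp}{w(p)}.$$
For a small constant $c'$, Lemma S1 shows that the last grid point $a_j$ at or below a true optimal price has gap at most $w(a_j)^2/2$.

Post $a_i$ with probability $\pi_i=1/(K+\gamma w(a_i)^2)$, and post $\hat p$ otherwise. Let $\Delta=r-\hat r$. With expectations over the price,
$$\mathbb Eg\le\Delta(a_j)-\tfrac12w(a_j)^2+\tfrac1\gamma+\mathbb E\hat g-\mathbb E\Delta.$$
We have $\mathbb E\hat g\le K/\gamma$. Moreover,
$$\Delta(a_j)\le\frac\gamma2\pi_j\Delta(a_j)^2+\frac1{2\gamma\pi_j},\qquad-\mathbb E\Delta\le\frac\gamma2\mathbb E\Delta^2+\frac1{2\gamma}.$$
Substituting gives
$$\mathbb Eg\le3K/\gamma+\gamma\,\mathbb E\Delta^2.\tag{5}$$

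*The grid is small on average.* Put $z=p-q$ and $\hat f=-\hat S'$, so that $\hat r'=\hat S(z)-(z+q)\hat f(z)$. Note that $\hat r(\hat p)\ge\hat r(c_0)\ge c$.

Suppose $\hat f(z)$ is below a small constant. Then either $\hat S(z)$ is small and $\hat g\ge c$, or $\hat r'\ge c$. In both cases $w\ge c$. For every other $z$,
$$w\ge c\big(|q-q^*(z)|+\gamma^{-1/2}\big),\qquad q^*(z)=\hat S(z)/\hat f(z)-z.$$
The curve $\hat S$ is fixed before $q$ is drawn, and $q$ has a bounded density. Integrating $1/w$ first over $q$ and then over $z$ gives $\mathbb EK\le C\log\gamma$.

By (4) and (5), the regret is at most
$$CT\log\gamma/\gamma+C\gamma\big(T\tau^2+\log\mathcal N(\tau)\big).$$
Take $\gamma^2=T/(T\tau^2+1+\log\mathcal N(\tau))$. If this makes $\gamma<2$, the claimed bound is trivial. ∎

**Proof of Theorem 3.** We build a class in which the demand of one customer type records the best price for another. The record can be read cheaply only when $\theta$ is known.

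*Construction.* Choose a smooth nonincreasing function $\psi$ that equals
$$4\ \text{ on }(-\infty,-1],\quad4-z\ \text{ on }[\tfrac12,\tfrac52],\quad1\ \text{ on }[3,4],\quad5-z\ \text{ on }[\tfrac92,\tfrac{11}2],\quad-1\ \text{ on }[7,\infty).$$
For $z\ge-7/2$, put
$$S^0(z)=\tfrac12\exp\Big(-\int_{-7/2}^z\frac{du}{u+\psi(u)}\Big).$$
Extend $S^0$ smoothly and monotonically so that it equals $3/4$ far to the left. For $z\ge-7/2$,
$$\frac d{dz}\big[(q+z)S^0(z)\big]=f^0(z)\,(\psi(z)-q),\qquad f^0=-(S^0)'>0.$$
Thus the indices $q=3,2,0$ have unique optimal prices $4,4,5$, attained at $z=1,2,5$. For $q=1$, every $z\in[3,4]$ is optimal.

Let $K=\lceil T^{1/5}\rceil$ and $\sigma_j=j/\sqrt T$ for $0\le j\le K$. Let $\chi$ be smooth, supported in $(\frac32,\frac52)$, and equal to $1$ on $[\frac74,\frac94]$. Let $\phi\ge0$ be smooth, supported in $(0,1)$, with maximum $1$. For a small constant $\beta$ and $1\le j\le K$, put
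$$S^j(z)=S^0\big(z-\sigma_j\chi(z)\big)+\beta K^{-2}\phi\big(K(z-3)-j+1\big).$$
Let $\theta^\circ=(3,2,1)$ and $\mathcal M=\bigcup_{j=0}^K\mathcal C(\theta^\circ,S^j)$, with $\eta$ a small constant.

The curves $S^j$ converge to $S^0$ in $C^1$, uniformly in $j$, and their second derivatives are uniformly bounded. So for large $T$ they are monotone, and Assumption 1 holds with $W=5$, $p_{\max}=7$ and fixed $L,c_0$. In a market $(\theta,S^j_a)\in\mathcal M$, the optimal prices at $e_1,e_2,0$ are $4a,4a,5a$. The covariance of $P$ is nonsingular.

*Known $\theta$.* Only $a$ and $j$ are unknown. At prices within $4\eta$ of $4$, the sale probabilities at $e_1$ and $e_2$ are
$$a^{-1}S^0\big((p-\theta_1)/a\big)\qquad\text{and}\qquad a^{-1}S^0\big((p-\theta_2)/a-\sigma_j\big).$$
At $(a,p,\theta_1)=(1,4,3)$, the derivative of the first in $a$ is $-\frac34S^0(1)$. For small $\eta$, it stays bounded away from zero. The derivative of the second in $\sigma_j$ is also bounded away from zero. Hence $n$ rounds with such a fixed price at $e_1,e_2$ determine $a$ and $\sigma_j$ within $\tau_n=C\sqrt{\log T/n}$, with probability at least $1-T^{-2}$.

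Post price $4$ for $\lceil\sqrt T\rceil$ rounds and form an estimate $\hat a\in[1,1+\eta]$. From then on, post $4\hat a,4\hat a,5\hat a$ at $e_1,e_2,0$. By Lemma S1, these three contexts cost at most $CT(\hat a-a)^2=\tilde O(\sqrt T)$.

At $e_3$, post any price until round $2\lceil\sqrt T\rceil$, and then work in doubling blocks $(n,2n]$. Before each block, re-estimate $a$ and $\sigma_j$. At most $k_n=C\tau_n\sqrt T$ values of $j$ remain plausible. For each one, compute the optimal price under the new estimate of $a$. Revenue is Lipschitz in $a$, so one of these prices has gap at most $C\tau_n$.

Run UCB on these prices, which has regret $O(\sqrt{k_nn\log T})$ against the best of them (Auer, Cesa-Bianchi and Fischer, 2002). The block costs
$$O\big(n\tau_n+\sqrt{k_nn\log T}\big)=\tilde O(\sqrt T).$$
There are $O(\log T)$ blocks, so $\mathfrak R_T^{\rm or}=\tilde O(\sqrt T)$.

*Unknown $\theta$.* Consider the markets $M_j=(\theta^\circ-\sigma_je_2,S^j)\in\mathcal M$. Call a round *ordinary* if

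- $x\in\{e_1,e_2\}$ and $|p-4|\le1/8$, or
- $x=0$ and $|p-5|\le1/8$, or
- $x=e_3$ and $p\ge7/2$.

Let $N_j$ count the rounds with $x=e_3$ and $p\in(4+\frac{j-1}K,\,4+\frac jK)$. In these rounds, the sale probabilities of $M_0$ and $M_j$ differ by at most $\beta K^{-2}$. In all other ordinary rounds they are equal, because the shift in $\theta_2$ cancels the shift in $S^j$.

A round that is not ordinary has gap at least $c$ in $M_0$, and there the sale probabilities differ by at most $CT^{-3/10}$. All sale probabilities are bounded away from $0$ and $1$. Writing $R_0$ for the regret of a policy in $M_0$, the chain rule gives
$$\operatorname{KL}(\mathbb P_0\,\|\,\mathbb P_j)\le C\big(\beta^2K^{-4}\,\mathbb E_0N_j+T^{-3/5}R_0\big).$$

Choose $j\ge1$ with $\mathbb E_0N_j\le T/K$. Suppose $R_0\le c'T^{3/5}$. For small $\beta$ and $c'$, the divergence is at most $1/200$. Pinsker's inequality then gives $\mathbb E_jN_j\le T/K+T/20\le T/8$ for large $T$.

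In $M_j$, every round at $e_3$ that is not counted by $N_j$ has gap at least $\beta K^{-2}$. The expected number of rounds at $e_3$ is $T/4$. So the regret in $M_j$ is at least $\beta K^{-2}T/8\ge cT^{3/5}$. ∎
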